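\documentclass[reqno,a4paper,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage{hyperref}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\real}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\Law}{\operatorname{Law}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title[A direct proof of well-posedness of mean-field CBO]{A direct proof of well-posedness of the mean-field equation of consensus-based optimization}
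\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Consensus-Based Optimization, McKean--Vlasov equations, Picard iteration, pathwise uniqueness.}
\subjclass[2020]{60H10, 60K35, 65C35, 90C26.}

\begin{document}

\begin{abstract}
We give a short, self-contained proof that the McKean--Vlasov equation of Consensus-Based Optimization (CBO) is well posed. Although its fields are only locally Lipschitz in the law, the right-hand side of the integral equation is a contraction, on the whole time interval, on each of a family of invariant balls of processes. No auxiliary equation, truncation, compactness or continuation argument is needed. The required estimates on the consensus point are proved from two pointwise inequalities. The argument also gives pathwise uniqueness among all strong solutions, with no condition on the trajectory of the consensus point.
\end{abstract}

\maketitle

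\section{Introduction}\label{sec:intro}

Consensus-Based Optimization (CBO), proposed in \cite{PTTM}, searches for a global minimizer of a function $f\colon\real^d\to\real$ using only its values. A population of $N$ agents, driven by independent Brownian motions and with empirical measure $\rho^N_t$, moves according to
\[
\de X^i_t=-\lambda\bigl(X^i_t-\cM_\beta(\rho^N_t)\bigr)\,\de t+S\bigl(X^i_t-\cM_\beta(\rho^N_t)\bigr)\,\de B^i_t,\qquad i=1,\dots,N.
\]
The agents interact through the \emph{consensus point}
\[
\cM_\beta(\mu)\coloneqq\frac{\int_{\real^d}x\,e^{-\beta f(x)}\,\de\mu(x)}{\int_{\real^d}e^{-\beta f(x)}\,\de\mu(x)},
\]
an average that favours low values of $f$. Throughout, $\lambda,\beta>0$ are fixed, and $S\colon\real^d\to\real^{d\times d}$ is Lipschitz with constant $L_S$ and vanishes at the origin. Both the isotropic noise of \cite{PTTM} and the anisotropic noise of \cite{CJLZ} are of this form.

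As $N\to\infty$, a typical agent is described, up to a given time $T>0$, by the \emph{mean-field CBO equation}
\begin{equation}\label{eq:CBO}
\de X_t=-\lambda\bigl(X_t-\cM_\beta(\rho_t)\bigr)\,\de t+S\bigl(X_t-\cM_\beta(\rho_t)\bigr)\,\de B_t,\qquad \rho_t=\Law(X_t).
\end{equation}
The map $\cM_\beta$ need not be globally Lipschitz, so the classical theory of McKean--Vlasov equations \cite{Sznitman} does not cover \eqref{eq:CBO}. Well-posedness was first proved by Carrillo, Choi, Totzeck and Tse \cite{CCTT}. Gerber, Hoffmann and Vaes \cite{GHV} extended it to the objectives considered here, with uniqueness among the solutions for which $t\mapsto\cM_\beta(\rho_t)$ is continuous. Baldi \cite{Baldi} found a second proof, by truncation, which gives uniqueness among the solutions for which this curve is bounded.

The purpose of this work is to show that Picard's iteration, applied to \eqref{eq:CBO} as it stands, is enough. We prove the following statement.

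\begin{thm}\label{thm:main}
Let $s,\ell\ge0$, $f\in\cO(s,\ell)$ and $p\ge2\vee p_\cM(s,\ell)$ (see Definition~\ref{def:O} and \eqref{eq:pM}). Let $B$ be a $d$-dimensional standard Brownian motion on $(\Omega,\sF,(\sF_t)_{t\in[0,T]},\prob)$, and let $X_0\in L^p(\Omega;\real^d)$ be $\sF_0$-measurable. Then \eqref{eq:CBO} has a strong solution $X$ with initial state $X_0$, and it is pathwise unique among all strong solutions. Moreover, $\E\bigl[\sup_{t\le T}\abs{X_t}^p\bigr]<\infty$, and $t\mapsto\cM_\beta(\rho_t)$ is continuous, hence bounded, on $[0,T]$.
\end{thm}

Theorem~\ref{thm:main} contains \cite[Theorem 1.1]{Baldi}: the hypotheses are the same, and the restriction on the uniqueness class is removed. Our main point, however, is the proof. Beyond basic properties of Lebesgue and It\^o integrals, it uses only Banach's fixed-point theorem and the Burkholder--Davis--Gundy inequality. It invokes no result on CBO, and no existence theorem or moment estimate for SDEs.

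\subsection{Plan of the paper.}
Section~\ref{sec:strategies} compares the earlier arguments with ours and is not used afterwards. In Section~\ref{sec:assumptions} we state the assumptions on $f$ and prove two estimates on the consensus point. Existence is proved in Section~\ref{sec:existence} and uniqueness in Section~\ref{sec:uniqueness}.

\subsection{Notation and preliminaries.}
We write $\abs{\cdot}$ for the Euclidean and Frobenius norms and $\norm{\cdot}_p$ for the norm of $L^p(\Omega)$. For a random vector $\xi$ we set $\cM(\xi)\coloneqq\cM_\beta(\Law(\xi))$, and for a process $X$ we denote by $\cM(X)$ the deterministic curve $t\mapsto\cM(X_t)$. As is customary, $\sF_0$ contains the null sets and indistinguishable processes are identified.

Let $X^*_t\coloneqq\sup_{u\le t}\abs{X_u}$. The continuous adapted $\real^d$-valued processes with $\norm{X^*_T}_p<\infty$ form a Banach space $\cH$. For $\alpha\ge1$, the norms
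\[
N_\alpha(X)\coloneqq\sup_{t\in[0,T]}e^{-\alpha t}\norm{X^*_t}_p
\]
satisfy $e^{-\alpha T}\norm{X^*_T}_p\le N_\alpha(X)\le\norm{X^*_T}_p$, so they are all equivalent to the norm of $\cH$.

We call a progressively measurable $\real^d$-valued process $U$ \emph{admissible} if, almost surely, $\int_0^T\bigl(\abs{U_u}+\abs{S(U_u)}^2\bigr)\,\de u<\infty$. In this case we define the continuous adapted process
\[
\cI(U)_t\coloneqq-\lambda\int_0^tU_u\,\de u+\int_0^tS(U_u)\,\de B_u.
\]
Note that $\cI(0)=0$. Since $S$ is Lipschitz, adding a continuous adapted process to an admissible process preserves admissibility.

A \emph{strong solution} of \eqref{eq:CBO} is a continuous adapted process $X$ such that $\cM(X)$ is defined, $X-\cM(X)$ is admissible, and
\begin{equation}\label{eq:Phi}
X=\Phi(X),\qquad\text{where}\quad\Phi(Y)\coloneqq X_0+\cI\bigl(Y-\cM(Y)\bigr).
\end{equation}
The first two requirements say only that the terms of the equation make sense.

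Finally, we recall the Burkholder--Davis--Gundy inequality \cite[Section 3.3.D]{KS}. For $p\ge2$ there is a constant $C_{p,d}$ such that, if $G$ is a progressively measurable $\real^{d\times d}$-valued process with $\int_0^T\abs{G_u}^2\,\de u<\infty$ almost surely and $Z=\int_0^\cdot G_u\,\de B_u$, then
\begin{equation}\label{eq:BDG}
\norm{Z^*_t}_p\le C_{p,d}\norm[\bigg]{\int_0^t\abs{G_u}^2\,\de u}_{p/2}^{1/2}\le C_{p,d}\biggl(\int_0^t\norm{G_u}_p^2\,\de u\biggr)^{1/2},\qquad t\in[0,T].
\end{equation}
The second step is Minkowski's inequality in $L^{p/2}$.

\section{Strategies for proving well-posedness}\label{sec:strategies}

\subsection{The established proofs.}
The argument of \cite{CCTT,GHV} replaces the consensus point by a given continuous curve and solves the resulting auxiliary SDE. The consensus point of the solution is a new curve. A H\"older estimate in time shows that this map on curves is compact, a moment estimate allows one to apply the Leray--Schauder theorem, and uniqueness follows from a separate Gr\"onwall argument.

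The argument of \cite{Baldi}, which develops an idea of \cite{ABMS}, multiplies $\cM_\beta$ by a cut-off function on a Wasserstein space. The truncated equation has globally Lipschitz fields and is solved by Sznitman's method, that is, by an auxiliary SDE and a fixed point among laws on path space. A moment bound obtained from It\^o's formula then removes the cut-off. The growth and stability estimates for $\cM_\beta$ are quoted from \cite{GHV}.

\subsection{More recent approaches.}
Three later works, under different hypotheses, construct a local solution and then extend it. Huang and Kouhkouh \cite{HK} treat coercive objectives on a Hilbert space by freezing the flow of laws and proving a contraction for short times. Hong, Liu and Stannat \cite[Section 4.3]{HLS} obtain well-posedness of anisotropic CBO from a general theory of maximal solutions under Lyapunov conditions. Sun \cite[Appendix A]{Sun} treats isotropic CBO with regular, rapidly decaying weights $e^{-\beta f}$ by compactness and continuation, and covers some objectives outside the classes $\cO(s,\ell)$.

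\subsection{A direct approach: one map and two weights.}
We apply Banach's theorem to the explicit map $\Phi$ in \eqref{eq:Phi}. The only stochastic estimate is that $\cI$ has Lipschitz constant $O(\alpha^{-1/2})$ for $N_\alpha$. Since $\cM$ grows linearly, all large $N_\alpha$-balls are invariant under $\Phi$ once $\alpha$ is large. On such a ball $\cM$ is Lipschitz, but with a constant that depends on $\alpha$, so increasing $\alpha$ to obtain a contraction would be circular. We therefore keep the ball fixed and measure distances in it with a second norm $N_\gamma$. This gives existence and uniqueness in $\cH$ together, on all of $[0,T]$. The same estimate on $\cI$ shows that there is no solution outside $\cH$.

The tools are classical. Exponentially weighted norms go back to Bielecki \cite{Bielecki}, iteration on processes is standard for globally Lipschitz equations, and using different norms for invariance and for contraction is a familiar device. The statements of Lemmas~\ref{lem:growth} and~\ref{lem:stability} are due to \cite{GHV}, after special cases in \cite{CCTT}. We prove the first by integrating a two-point inequality, as in the usual proof of Chebyshev's integral inequality; compare the dyadic decomposition in \cite[Lemma 3.3]{CCTT}. For the second we treat the quotient in the usual way, as in \cite[Lemma 3.2]{CCTT} and \cite[Lemma 2.7]{HK}.

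\section{Structural assumptions and estimates on the consensus point}\label{sec:assumptions}

We use the class of objectives of \cite{GHV}, in the notation of \cite{Baldi}.

\begin{defn}\label{def:O}
For $s,\ell\ge0$, the class $\cO(s,\ell)$ consists of the functions $f\colon\real^d\to\real$ with $f_*\coloneqq\inf f>-\infty$ for which there are $L_f\ge0$ and $c_a,c_b,C_a,C_b>0$ such that, for all $x,y\in\real^d$,
\begin{gather}
\abs{f(x)-f(y)}\le L_f(1+\abs{x}+\abs{y})^s\abs{x-y},\label{eq:O1}\\
c_b\abs{x}^\ell-C_b\le f(x)-f_*\le c_a\abs{x}^\ell+C_a.\label{eq:O2}
\end{gather}
\end{defn}

For $\ell=0$, condition \eqref{eq:O2} means that $f$ is bounded. The exponent in Theorem~\ref{thm:main} is
\begin{equation}\label{eq:pM}
p_\cM(s,\ell)\coloneqq\begin{cases}s+2,&\ell=0,\\1,&\ell>0.\end{cases}
\end{equation}
From now on, the hypotheses of Theorem~\ref{thm:main} are in force. We set $w\coloneqq e^{-\beta(f-f_*)}$, a continuous function with $0<w\le1$, so that $\cM(\xi)=\E[\xi\,w(\xi)]/\E[w(\xi)]$.

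\begin{lemma}[Growth]\label{lem:growth}
There is $\kappa>0$ such that $\abs{\cM(\xi)}\le2\kappa\,\E\abs{\xi}\le2\kappa\norm{\xi}_p$ for all $\xi\in L^p$.
\end{lemma}

\begin{proof}
There is $\kappa>0$ such that every pair $x,y\in\real^d$ satisfies
\[
\abs{x}\le\kappa\abs{y}\qquad\text{or}\qquad w(x)\le\kappa\,w(y).
\]
Indeed, if $\ell=0$, the second alternative always holds with $\kappa=1/\inf w$. If $\ell>0$, take $\kappa=(c_a/c_b)^{1/\ell}\vee e^{\beta(C_a+C_b)}$. When $\abs{x}>\kappa\abs{y}$, condition \eqref{eq:O2} gives $f(y)-f(x)\le C_a+C_b$, and the second alternative follows.

Either alternative implies
\[
\abs{x}\,w(x)\le\kappa\bigl(\abs{y}\,w(x)+\abs{x}\,w(y)\bigr).
\]
Integrating in both $x$ and $y$ against $\Law(\xi)$, we get $\E[\abs{\xi}\,w(\xi)]\le2\kappa\,\E\abs{\xi}\,\E[w(\xi)]$.
\end{proof}

\begin{lemma}[Stability]\label{lem:stability}
For every $R>0$ there is $L_R>0$ such that
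\[
\abs{\cM(\xi)-\cM(\eta)}\le L_R\norm{\xi-\eta}_p\qquad\text{whenever }\norm{\xi}_p,\norm{\eta}_p\le R.
\]
\end{lemma}

\begin{proof}
We first show that, for some constant $C$ and all $x,y\in\real^d$,
\begin{equation}\label{eq:pointwise}
\abs{w(x)-w(y)}+\abs{x\,w(x)-y\,w(y)}\le C(1+\abs{x}+\abs{y})^{p-1}\abs{x-y}.
\end{equation}
By symmetry we may assume $f(x)\le f(y)$. Then, with $A\coloneqq1+2^s\beta L_f$,
\[
0\le w(x)-w(y)\le w(x)\min\bigl\{1,\beta(f(y)-f(x))\bigr\}\le A\,w(x)(1+\abs{x})^s\abs{x-y}.
\]
The last step is trivial if $\abs{x-y}\ge1$; otherwise $1+\abs{x}+\abs{y}\le2(1+\abs{x})$ and it follows from \eqref{eq:O1}. The left-hand side of \eqref{eq:pointwise} is thus at most
\[
(1+\abs{x})\bigl(w(x)-w(y)\bigr)+w(y)\abs{x-y}\le\bigl(A\,w(x)(1+\abs{x})^{s+1}+1\bigr)\abs{x-y}.
\]
If $\ell=0$, this gives \eqref{eq:pointwise} because $w\le1$ and $s+1\le p-1$. If $\ell>0$, it does so because $w(x)(1+\abs{x})^{s+1}$ is bounded, by \eqref{eq:O2}.

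Now consider the identity
\[
\E[w(\xi)]\,\bigl(\cM(\xi)-\cM(\eta)\bigr)=\E[\xi\,w(\xi)-\eta\,w(\eta)]-\cM(\eta)\,\E[w(\xi)-w(\eta)].
\]
By Lemma~\ref{lem:growth}, \eqref{eq:pointwise} and H\"older's inequality, its right-hand side has norm at most $(1+2\kappa R)\,C(1+2R)^{p-1}\norm{\xi-\eta}_p$. On the left, Markov's inequality gives $\prob(\abs{\xi}\le2R)\ge\frac12$, so that $\E[w(\xi)]\ge\frac12\min_{\abs{x}\le2R}w(x)>0$.
\end{proof}

\section{Proof of existence through a direct contraction argument}\label{sec:existence}

Let $K\coloneqq\lambda+C_{p,d}L_S$.

\begin{lemma}\label{lem:I}
If $U,V$ are admissible and $U-V\in\cH$, then $\cI(U)-\cI(V)\in\cH$ and
\[
N_\alpha\bigl(\cI(U)-\cI(V)\bigr)\le\frac{K}{\sqrt\alpha}\,N_\alpha(U-V)\qquad\text{for all }\alpha\ge1.
\]
\end{lemma}

\begin{proof}
Since $\norm{U_u-V_u}_p\le e^{\alpha u}N_\alpha(U-V)$, Minkowski's inequality and \eqref{eq:BDG} give
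\begin{align*}
\norm{(\cI(U)-\cI(V))^*_t}_p&\le\lambda\int_0^t\norm{U_u-V_u}_p\,\de u+C_{p,d}L_S\biggl(\int_0^t\norm{U_u-V_u}_p^2\,\de u\biggr)^{1/2}\\
&\le\biggl(\frac{\lambda}{\alpha}+\frac{C_{p,d}L_S}{\sqrt{2\alpha}}\biggr)e^{\alpha t}N_\alpha(U-V).\qedhere
\end{align*}
\end{proof}

\begin{prop}\label{prop:fixed}
For every $Y\in\cH$, the curve $\cM(Y)$ is continuous and $\Phi(Y)\in\cH$. The map $\Phi$ has exactly one fixed point in $\cH$.
\end{prop}

\begin{proof}
Let $Y\in\cH$. By dominated convergence, $t\mapsto Y_t$ is continuous in $L^p$, so $\cM(Y)$ is continuous by Lemma~\ref{lem:stability}. Thus $\cM(Y)\in\cH$, and $N_\alpha(\cM(Y))\le2\kappa N_\alpha(Y)$ by Lemma~\ref{lem:growth}.

Fix $\alpha\ge1$ with $K(1+2\kappa)/\sqrt\alpha\le\frac12$. Lemma~\ref{lem:I} with $U=Y-\cM(Y)$ and $V=0$ shows that $\Phi(Y)\in\cH$ and
\[
N_\alpha(\Phi(Y))\le\norm{X_0}_p+\tfrac12N_\alpha(Y).
\]
Hence, for every $r>2\norm{X_0}_p$, the map $\Phi$ sends the closed ball $D_r\coloneqq\{Y\in\cH:N_\alpha(Y)\le r\}$ into itself.

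Fix such an $r$. If $Y,Z\in D_r$, then $\norm{Y_t}_p,\norm{Z_t}_p\le R\coloneqq re^{\alpha T}$ for all $t$. For every $\gamma\ge1$, Lemma~\ref{lem:stability} then gives $N_\gamma(\cM(Y)-\cM(Z))\le L_RN_\gamma(Y-Z)$, and Lemma~\ref{lem:I} yields
\[
N_\gamma\bigl(\Phi(Y)-\Phi(Z)\bigr)\le\frac{K(1+L_R)}{\sqrt\gamma}\,N_\gamma(Y-Z).
\]
As $R$ does not depend on $\gamma$, the map $\Phi$ is a contraction of $(D_r,N_\gamma)$ for large $\gamma$. This space is complete because $N_\gamma$ and $N_\alpha$ are equivalent. By Banach's theorem, $\Phi$ has exactly one fixed point in $D_r$. Any two elements of $\cH$ lie in a common $D_r$, so there is no other fixed point in $\cH$.
\end{proof}

By \eqref{eq:Phi}, the fixed point $X$ is a strong solution of \eqref{eq:CBO}. It belongs to $\cH$ and $\cM(X)$ is continuous, so only the uniqueness assertion of Theorem~\ref{thm:main} remains to be proved.

\begin{rem}
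The proof shows that the Picard iterates $\Phi^n(Y)$ converge to $X$ for every $Y\in\cH$. Taking $Y=0$, we see that $X$ is adapted to the completed filtration generated by $X_0$ and $B$.
\end{rem}

\section{An \emph{a priori} bound and the proof of uniqueness}\label{sec:uniqueness}

\begin{prop}\label{prop:apriori}
Every strong solution $X$ of \eqref{eq:CBO} with initial state $X_0$ belongs to $\cH$.
\end{prop}

\begin{proof}
Let $m\coloneqq\cM(X)$. The process $-m=(X-m)-X$ is admissible, because $X-m$ is admissible and $X$ is continuous and adapted. It is also deterministic, so \eqref{eq:BDG} gives
\[
\norm{\cI(-m)^*_T}_p\le\lambda\int_0^T\abs{m_u}\,\de u+C_{p,d}\biggl(\int_0^T\abs{S(-m_u)}^2\,\de u\biggr)^{1/2}\eqqcolon Q<\infty.
\]

Let $\tau_n\coloneqq T\wedge\inf\{t:\abs{X_t}\ge n\}$ and $X^n_t\coloneqq X_{t\wedge\tau_n}$. Then $\abs{X^n_t}\le n\vee\abs{X_0}$, so $X^n\in\cH$. The admissible processes $X^n-m$ and $X-m$ agree on $[0,\tau_n]$, and therefore
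\[
X^n_t=X_0+\cI(X^n-m)_{t\wedge\tau_n}.
\]
Take $\alpha=1\vee4K^2$ and apply Lemma~\ref{lem:I} with $U=X^n-m$ and $V=-m$. Since stopping a process does not increase $N_\alpha$, we obtain
\[
N_\alpha(X^n)\le\norm{X_0}_p+N_\alpha\bigl(\cI(X^n-m)\bigr)\le\norm{X_0}_p+Q+\tfrac12N_\alpha(X^n).
\]
As $N_\alpha(X^n)$ is finite, it follows that $\norm{X^*_{\tau_n}}_p\le2e^{\alpha T}(\norm{X_0}_p+Q)$ for all $n$. By continuity of the paths, $X^*_{\tau_n}\uparrow X^*_T$, and monotone convergence gives $X\in\cH$.
\end{proof}

Every strong solution with initial state $X_0$ is therefore a fixed point of $\Phi$ in $\cH$. By Proposition~\ref{prop:fixed}, any two of them are indistinguishable. This completes the proof of Theorem~\ref{thm:main}.

\end{document}
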